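# Composite relaxations are worst-case optimal among small convex relaxations of bounded arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far convex relaxations of moderate size can improve factorable programming in the worst case. We consider an expression graph with continuous outer-functions over a box, and its replications, in which each variable has $N$ copies and each outer-function is applied to averages of copies of its inner-functions. We show that the composite relaxation of He and Tawarmalani, applied recursively with the estimators kept as variables, converges to the set described by the inequalities that survive replication. We then prove that its bound is a sharp threshold. Any weaker bound is certified on all replications by a linear program of linear size. Any stronger bound requires size $\exp(N^{\kappa})$, for some $\kappa>0$, even if it is sought only for replicated programs whose optimal value is close to the original one. The lower bound is unconditional. It covers every relaxation that is built, without reference to the objective, from convex constraints on boundedly many affine forms, and it allows branching on the original variables at points from a set fixed in advance. As a special case, the gap of the basic linear program of a Boolean constraint satisfaction problem persists up to size $\exp(N^{\kappa})$.

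**Keywords** Factorable programming · Composite relaxations · Extended formulations · Spatial branch-and-bound · Convex order

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

Global solvers for nonlinear programs combine branching with convex relaxations that are assembled automatically from an expression graph [23]. The standard construction is factorable programming (FP) [19]. It relaxes one node at a time and passes nothing about the arguments of the node to the relaxation except their ranges. The relaxations are therefore small, but they can be far from the convex hull [4,18].

He and Tawarmalani [13] showed that more can be passed on. Their composite relaxation convexifies the outer-function over a polytope that records bounded estimators of each inner-function. Later work has found tractable classes of outer-functions [14], mixed-integer versions [15], and further envelopes [25]. Other general constructions use axis-aligned regions [28], separable estimators [27], or products of constraints [21]. These results leave open where such improvements end. Is the composite relaxation one step among many, or does it capture all that a relaxation of moderate size can guarantee?

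We show that, in a precise worst-case sense, it captures all of it. A single expression can be convexified to any accuracy at a fixed cost, so the question concerns growing families. We associate such a family with every expression. Each variable is replaced by $N$ copies, each outer-function is applied to averages of copies of its inner-functions, and the objective is spread over the copies in a balanced way. We use the recursive form of the composite relaxation, in which the simultaneous hull of [13, Sect. 5] generates the estimators of each node and these estimators are kept as variables.

Our first result (Theorem 1) is that, as the number of estimators grows, this relaxation yields exactly the inequalities that hold on all replications. Our main result (Theorem 2) concerns the remaining valid inequalities. Each of them stays true, up to an arbitrarily small error, on many replicated programs. Nevertheless, improving the composite bound by a fixed amount on all of these programs requires size $\exp(N^\kappa)$, whereas approaching it requires only linear size.

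The lower bound permits any number of additional variables and arbitrary convex constraints on a bounded number of affine forms. It thus covers linear, second-order cone, exponential cone and power cone formulations, and semidefinite blocks of fixed order. It also permits branching on the original variables, at points from a set fixed in advance, with a new relaxation on every box. The branching may depend on the objective. As is usual for extended formulations, the relaxations may not. Semidefinite blocks of growing order are not covered.

The closest earlier results concern constraint satisfaction over finite alphabets. Chan, Lee, Raghavendra and Steurer [5] and Kothari, Meka and Raghavendra [17] converted gaps of the Sherali–Adams hierarchy into lower bounds for general linear programs (LPs). Charikar, Makarychev and Makarychev [6] constructed gaps at level $N^{\Omega(1)}$ for Max-Cut and related problems. Ghosh and Tulsiani [9] showed, for every predicate, that a gap of the basic LP persists for $\Omega(\log N/\log\log N)$ levels, which gives a quasi-polynomial lower bound on size. Their theorem is the model for ours. We treat nested continuous functions, nonlinear constraints, and branching, and the threshold turns out to be the composite bound, which can differ from that of the basic LP (Example 4). For Boolean predicates, we also raise the quasi-polynomial bound, the best general one that we know of, to $\exp(N^\kappa)$ (Corollary 2). Techniques taken from earlier work are credited where they are used.

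**Notation** We write $[q]=\{1,\dots,q\}$, and denote the convex hull of $S$ by $\operatorname{conv}(S)$ and its indicator by $\mathbf 1_S$. Distances between vectors are in the maximum norm. Probabilities and expectations over a finite set refer to the uniform distribution unless another one is specified.

## 2 Replicating an expression

We begin with one inequality that survives the averaging of copies and one that does not.

**Example 1** The inequality $x_1^2x_2^2\ge 6x_1+6x_2-15$ holds over $[0,2]^2$ and is not implied by FP [13, Example 1]. For $i=1,2$, introduce copies $x_{i1},\dots,x_{iM}$ with mean $\bar x_i$, and let
$$f_i=\frac1M\sum_t x_{it}^2,\qquad u_i=\frac1M\sum_t\max\{0,2x_{it}-1\}.$$
The relations $0\le u_i\le\min\{f_i,3\}$ are linear, so they are inherited from the individual copies. Hence $f_1f_2\ge u_1u_2\ge 3u_1+3u_2-9\ge 6\bar x_1+6\bar x_2-15$. □

**Example 2** Over $[0,1]$, the product $x(1-x)$ is at most $1/4$, while the McCormick inequalities give $1/2$. Place a copy of $x$ at each vertex of a regular graph and average $x_j(1-x_l)$ over the ordered pairs of adjacent vertices. The maximum is half the largest fraction of edges in a cut. It equals $1/2$ for a bipartite graph, and it is close to $1/4$ for a random graph of large degree. By [6,17], no small LP improves appreciably on $1/2$ for all graphs whose maximum is close to $1/4$. □

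We will show that these are the only two behaviors, and that the composite relaxation separates them.

## 3 A limit form of the composite relaxation

### 3.1 Recursive composite relaxations

An *expression graph* $\mathcal F$ is a finite acyclic graph with node set $V$, consisting of a set $I$ of *inputs* and at least one *gate*. A gate $v$ has arguments $v_1,\dots,v_{d_v}\in V$, where $d_v\ge1$ and repetitions are allowed, and a continuous outer-function $\phi_v:[0,1]^{d_v}\to[0,1]$. For $x\in[0,1]^I$, let
$$f_i(x)=x_i\quad(i\in I),\qquad f_v(x)=\phi_v\big(f_{v_1}(x),\dots,f_{v_{d_v}}(x)\big)\quad(v\notin I),$$
and $f=(f_v)_{v\in V}$. If the operations of a factorable function are continuous on the boxes given by interval arithmetic, an affine rescaling of each node brings it to this form. Let $\omega_v(t)=\max\{|\phi_v(g)-\phi_v(g')| : \|g-g'\|\le t\}$. This function is continuous and non-decreasing, and $\omega_v(0)=0$.

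Fix $n\ge1$, and let $a_j=j/n$ and $A=\{a_0,\dots,a_n\}$. The polytope that [13] associates with one inner-function is
$$P=\big\{u\in\mathbb R^{n+1} : 0\le u_j\le\min\{u_n,a_j\},\ j=0,\dots,n\big\}.$$
Here $u_n$ represents the function and $u_j$ an underestimator bounded by $a_j$. For $z\in[0,1]$, the vector $\tau(z)=(\min\{z,a_j\})_{j=0}^n$ is the largest point of $P$ with last coordinate $z$. For a gate $v$ with $d=d_v$, define
$$\Theta_v=\Big\{\big(u^1,\dots,u^d,\tau(\phi_v(u^1_n,\dots,u^d_n))\big) : u^1,\dots,u^d\in P\Big\}.$$
This is the graph over $P^d$ of a vector of outer-functions, as in [13, Sect. 5]. The *composite relaxation* $R_n\subseteq[0,1]^V$ consists of the vectors $y=(u_{v,n})_{v\in V}$ obtained from solutions of
$$u_i\in P\quad(i\in I),\qquad (u_{v_1},\dots,u_{v_{d_v}},u_v)\in\operatorname{conv}(\Theta_v)\quad(v\notin I).\tag{1}$$
It is compact and convex, and the choice $u_v=\tau(f_v(x))$ shows that it contains $f(x)$. We let $R_\infty=\bigcap_nR_n$ and, for $c\in\mathbb R^V$, define
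$$\operatorname{opt}(c)=\max_{x\in[0,1]^I}\langle c,f(x)\rangle,\qquad \operatorname{cr}(c)=\max_{y\in R_\infty}\langle c,y\rangle .$$

We also need a polyhedral version. Let $\Lambda_v$ be the set of $(u^1,\dots,u^d,u)\in P^{d+1}$ for which there is a random vector $(Y,Z)$ with values in $A^d\times A$ such that $|Z-\phi_v(Y)|\le\omega_v(1/n)+1/n$ always holds and
$$u=\mathbb E\,\tau(Z),\qquad u^k\le\mathbb E\,\tau(Y_k),\qquad u^k_n=\mathbb E\,Y_k\qquad(k\in[d]).\tag{2}$$
These conditions are linear in at most $(n+1)^{d+1}$ probabilities. Let $L_n$ be defined like $R_n$, with $\Lambda_v$ in place of $\operatorname{conv}(\Theta_v)$. The interpretation of estimators through distributions is due to [14].

**Lemma 1** *For every gate $v$, $\operatorname{conv}(\Theta_v)\subseteq\Lambda_v$. In particular, $R_n\subseteq L_n$.*

*Proof* Consider a point of $\Theta_v$. Round each $u^k_n$, and the value $\phi_v(u^1_n,\dots,u^d_n)$, at random to a neighboring point of $A$ so that the mean is preserved. Call the results $Y_k$ and $Z$. Since $\tau$ is affine between neighboring points of $A$, (2) holds. The bound on $|Z-\phi_v(Y)|$ follows from the triangle inequality. Finally, $\Lambda_v$ is convex. □

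### 3.2 The inequalities that survive replication

**Definition 1** For positive integers $N$ and $M$, the *replication* $\mathcal F[N,M]$ has a set $W_v$ of copies of each node $v$. An input has $N$ copies, each of which is a variable in $[0,1]$. A gate $v$ has one copy $w$ for every array $(w_{kt})_{k\in[d_v],\,t\in[M]}$ with $w_{kt}\in W_{v_k}$, and
$$f_w=\phi_v\Big(\frac1M\sum_tf_{w_{1t}},\dots,\frac1M\sum_tf_{w_{d_vt}}\Big).$$
A *weighting* $p$ assigns a probability distribution $p_v$ on $W_v$ to each $v$. It is *balanced* if, for each gate $v$ and each $k$, the copy $w_{kt}$ has distribution $p_{v_k}$ when $w$ is drawn from $p_v$ and $t$ is drawn independently and uniformly. □

Let $W$ be the set of all copies, and let $f^W=(f_w)_{w\in W}$. For fixed $\mathcal F$ and $M$, the size of $W$ is polynomial in $N$. For $y\in\mathbb R^W$, define $\operatorname{av}_p(y)_v=\sum_{w\in W_v}p_v(w)y_w$, and define the objective $c^p$ by
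$$\langle c^p,y\rangle=\langle c,\operatorname{av}_p(y)\rangle .$$
We write $\operatorname{opt}(c^p)$ for the maximum of $\langle c^p,f^W(x)\rangle$. Giving equal values to all copies of each input shows that $\operatorname{opt}(c^p)\ge\operatorname{opt}(c)$.

The relaxations $R_n[N,M]$ and $L_n[N,M]$ use a vector $u_w$ for every copy. They impose the constraint of $v$ on each $w\in W_v$, with $\frac1M\sum_tu_{w_{kt}}$ in place of $u_{v_k}$. Because $P$ is convex, the choice $u_w=\tau(f_w(x))$ is feasible. Hence both sets contain $f^W(x)$.

**Proposition 1** *If $p$ is balanced, then $\operatorname{av}_p(R_n[N,M])=R_n$ and $\operatorname{av}_p(L_n[N,M])=L_n$.*

*Proof* Given feasible vectors $u_w$, let $u_v=\sum_wp_v(w)u_w$. Average the constraints of the copies of $v$ with weights $p_v$. By balance, the $k$th arguments average to $u_{v_k}$, so convexity gives the constraint of $v$. For the reverse inclusions, assign $u_v$ to every copy of $v$. □

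We construct balanced weightings as follows. A *wiring* of width $q$ and fan-in $M$ is a family of permutations $\sigma_{vkt}$ of $[q]$, indexed by gates $v$, $k\in[d_v]$, and $t\in[M]$. It defines functions of $z\in[0,1]^{I\times[q]}$ by
$$F_{i,j}=z_{i,j},\qquad F_{v,j}=\phi_v\bigg(\Big(\frac1M\sum_tF_{v_k,\sigma_{vkt}(j)}\Big)_{k\in[d_v]}\bigg),\qquad \bar F_v=\frac1q\sum_jF_{v,j}.$$
A *placement* is an injective map $\iota$ that sends each $(i,j)\in I\times[q]$ to a copy of $i$. It extends to gates recursively: $\iota(v,j)$ is the copy of $v$ with entries $\iota(v_k,\sigma_{vkt}(j))$. Let $p(\iota)_v$ be the distribution of $\iota(v,j)$ for uniform $j$. Since each $\sigma_{vkt}$ is a permutation, $p(\iota)$ is balanced, and
$$\operatorname{av}_{p(\iota)}\big(f^W(x)\big)=\bar F(x\circ\iota).\tag{3}$$

To track errors, set $\delta_i=0$ for inputs and
$$\delta_v=\omega_v\big(\max_k\delta_{v_k}\big)+\omega_v(1/n)+1/n,\qquad \delta(n)=\max_v\delta_v.\tag{4}$$
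Then $\delta(n)\to0$, and $\delta(n)=O(1/n)$ if the outer-functions are Lipschitz.

**Lemma 2** *For every $y\in L_n$ and $\eta>0$, there are a wiring, whose fan-in is a power of two, and a binary vector $z$ such that $\|\bar F(z)-y\|\le\delta(n)+\eta$.*

*Proof* See Appendix A.1. □

**Theorem 1** *The set $R_\infty$ is the closure of the set of points $\operatorname{av}_p(f^W(x))$, taken over all replications, all balanced weightings $p$, and all $x$. Moreover, every point of $L_n$ is within distance $\delta(n)$ of $R_\infty$.*

*Proof* Denote the closure by $\mathcal A$. By Proposition 1, $\mathcal A\subseteq R_n$ for all $n$. By Lemma 2 and (3), each point of $L_n$ is within $\delta(n)$ of the compact set $\mathcal A$. Since $R_\infty\subseteq L_n$ for all $n$ and $\delta(n)\to0$, we obtain $R_\infty=\mathcal A$. □

Theorem 1 is analogous to the description of the local marginal polytope by graph covers [24]. The averaging of arguments is what leads to the polytope $P$.

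**Example 3** Consider $x_1^2x_2^2$, written as the product of two squares. Draw a copy of the product from a balanced weighting, and then draw independently one entry from each of the two rows of its array. These entries are copies of the two squares. If $\xi_1$ and $\xi_2$ are their arguments, then $\operatorname{av}_p(f^W(x))=\mathbb E(\xi_1,\xi_2,\xi_1^2,\xi_2^2,\xi_1^2\xi_2^2)$. By Theorem 1, $R_\infty$ is the convex hull of the graph. Thus the recursion closes the gap left in [13, Example 2]. □

**Example 4** Let two gates compute $x^2$ and $1-x^2$, and let the objective be their sum. Then $\operatorname{opt}(c)=1$. The basic LP, which requires both gates to use the same distribution of $x$, also gives $1$. In contrast, $\operatorname{cr}(c)=5/4$. Indeed, (1) bounds the sum by $x+1-x^2$. Equality is attained with the input vector $\frac12\tau(0)+\frac12\tau(1)$, which the first gate splits into $\tau(0)$ and $\tau(1)$ and the second gate leaves whole. □

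### 3.3 An overview of the main optimality result

We now specify the methods with which the composite relaxation is compared.

**Definition 2** A *formulation* of size $T$ and arity $r$ is a set
$$K=\{y : \text{there is } y' \text{ with } \alpha_l(y,y')\in C_l \text{ for all } l\in[T]\},$$
where $y'$ has any finite dimension, each $\alpha_l$ is an affine map into $\mathbb R^r$, and each $C_l\subseteq\mathbb R^r$ is convex.

A *scheme* of size $T$ and arity $r$ for a vector function $f$ on a unit box consists of:

1. a set of at most $T$ branching points in $[0,1]$, including $0$ and $1$;
2. a formulation $K_B\supseteq f(B)$ of size $T$ and arity $r$ for each *admissible* box $B$, that is, each product of intervals whose ends, open or closed, are branching points.

The scheme *proves* an inequality if the unit box can be partitioned into at most $T$ admissible boxes $B$ such that the inequality is valid for each $K_B$. □

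A linear inequality has arity one, however many variables it involves. The formulations need not be efficiently constructible. The partition, such as the set of leaves of a branching tree, may be chosen with full knowledge of the inequality.

**Theorem 2** *Let $\mathcal F$ be an expression graph, and let $\|c\|_1\le1$, $\varepsilon\in(0,1)$, and $r\ge1$.*

(a) *There is an $n$ such that, for all $N$, $M$, and balanced $p$, the inequality $\langle c^p,y\rangle\le\operatorname{cr}(c)+\varepsilon$ is valid for $L_n[N,M]$. This LP has $O(|W|)$ variables and constraints, with a constant that depends only on $\mathcal F$ and $\varepsilon$.*

(b) *There are a power of two $M$ and a constant $\kappa>0$ such that the following holds for all large $N$. For every scheme for $\mathcal F[N,M]$ of arity $r$ and size at most $\exp(N^\kappa)$, there is a balanced $p$ with*
$$\operatorname{opt}(c)\le\operatorname{opt}(c^p)\le\operatorname{opt}(c)+\varepsilon$$
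*for which the scheme does not prove $\langle c^p,y\rangle\le\operatorname{cr}(c)-\varepsilon$.*

Part (a) follows from Proposition 1 and Theorem 1 once $\delta(n)\le\varepsilon$. Together with Examples 1 and 3, it shows that (b) would be false for the FP bound. Example 4 and (b) show that (a) would be false for the bound of the basic LP.

The proof of (b) uses two wirings. A small one, given by Lemma 2, nearly attains $\operatorname{cr}(c)$. A large random one has optimal value near $\operatorname{opt}(c)$ (Sect. 4.1). On every sufficiently small set of nodes, the large wiring can imitate the small one (Sect. 4.2). A small scheme cannot rule out this imitation for all placements at once (Sect. 4.3).

## 4 Lower bounds for small relaxations

### 4.1 Wirings that preserve the optimal value

The *graph of a wiring* is the multigraph on $V\times[q]$ with one edge between $(v,j)$ and $(v_k,\sigma_{vkt}(j))$ for each $(v,k,t,j)$. Two parallel edges count as a cycle. For $z\in[0,1]^{I\times[q]}$, let $\bar z_i=\frac1q\sum_jz_{i,j}$.

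**Lemma 3** *Let $\varepsilon>0$. For every sufficiently large $M$, and then for every sufficiently large $q$, there is a wiring of width $q$ and fan-in $M$ such that:*

(i) *$\|\bar F(z)-f(\bar z)\|\le\varepsilon$ for all $z\in[0,1]^{I\times[q]}$;*

(ii) *after the deletion of at most $4\sqrt q$ edges, its graph has no cycle of length at most $2\ell$, where $\ell=\lfloor \ln q/(4\ln(4E))\rfloor$ and $E=M\sum_vd_v$.*

*Proof* See Appendix A.2. □

### 4.2 Local distributions that attain the composite bound

A *consistent family of order $s$* assigns to each set of at most $s$ variables a joint distribution of their values, in such a way that the distribution of a subset is the corresponding marginal. If a function is a sum of terms with at most $s$ variables each, we write $\tilde{\mathbb E}$ for the sum of the expectations of the terms.

The next lemma adapts the locally Euclidean construction of [6]. We use matrix-valued covariances so that the edges can carry arbitrary permutations.

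**Lemma 4** *Let $H$ be a graph with no cycle of length at most $2\ell$, where $\ell\ge2$. Suppose that its vertices are to be labeled from $[q_0]$ and that each edge prescribes a bijection between the labels of its ends. Let $\mu\in(0,1)$ and $s$ satisfy $s^5\ell^2(1-\mu)^\ell\le\mu$. Then there is a consistent family of order $s$ in which each label is uniform and each edge is violated with probability at most $\rho$. Here $\rho$ depends only on $q_0$ and $\mu$, and $\rho\to0$ as $\mu\to0$.*

*Proof* If vertices $a$ and $b$ are at distance less than $\ell$, they are joined by a unique shortest path. Let $\Pi_{ab}$ be the permutation matrix that carries labels from $b$ to $a$ along this path. Define a symmetric block matrix by
$$\Sigma_{ab}=\begin{cases}(1-\mu)^{\operatorname{dist}(a,b)}\,\Pi_{ab}&\text{if }\operatorname{dist}(a,b)<\ell,\\ 0&\text{otherwise.}\end{cases}$$
We claim that $\Sigma_S+\mu\,\mathrm{Id}$ is positive semidefinite whenever $|S|\le s$, where $\Sigma_S$ is the principal submatrix indexed by $S$.

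Let $H_S$ be the union of the shortest paths of length less than $\ell$ between vertices of $S$. It has at most $s^2\ell$ vertices. Retain each of its edges independently with probability $1-\mu$, and call the outcome *good* if no path with $\ell$ edges is retained. Such a path is determined by its ends, since $H$ has no cycle of length at most $2\ell$. The outcome therefore fails to be good with probability at most $s^4\ell^2(1-\mu)^\ell\le\mu/s$.

In a good outcome, the retained graph is a forest, and each of its paths is the shortest path in $H$ between its ends. Consider the matrix with block $\Pi_{ab}$ when $a,b\in S$ are in the same tree, and block $0$ otherwise. It is positive semidefinite, because $\Pi_{ab}=\Pi_{ao}\Pi_{bo}^{\top}$ for a root $o$ of the tree. Replace this matrix by zero when the outcome is not good, and take the expectation. The result is positive semidefinite, and each of its blocks differs from $\Sigma_{ab}$ by at most $\mu/s$ in operator norm. This proves the claim.

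For $|S|\le s$, let $(\xi_a)_{a\in S}$ be centered, jointly Gaussian vectors in $\mathbb R^{q_0}$ with covariance $\Sigma_S+\mu\,\mathrm{Id}$. Label $a$ by the index of the largest coordinate of $\xi_a$. A centered Gaussian law is determined by its covariance, so these distributions are consistent. The coordinates of $\xi_a$ are independent and identically distributed, so the label is uniform. For an edge $ab$, the coordinate pairs of $\xi_a$ and $\Pi_{ab}\xi_b$ are independent, each with correlation $(1-\mu)/(1+\mu)$. The probability $\rho$ that the two vectors have different maximizing indices tends to zero with $\mu$. □

We now use the index set of the small wiring as the set of labels. A related encoding of fractional solutions by uniform labels appears in streaming lower bounds [8].

**Proposition 2** *Let $\|c\|_1\le1$ and $\varepsilon\in(0,1)$. There are a power of two $M$ and constants $C\ge1$ and $\gamma\in(0,1)$ such that, for all large $q$, some wiring of width $q$ and fan-in $M$ has the following properties, where $\Psi(z)=\langle c,\bar F(z)\rangle$.*

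(i) *$\Psi(z)\le\operatorname{opt}(c)+\varepsilon$ for all $z\in[0,1]^{I\times[q]}$.*

(ii) *Each term $c_vF_{v,j}/q$ of $\Psi$ involves at most $C$ variables, and each variable occurs in at most $C$ terms.*

(iii) *There is a consistent family of order $s=\lfloor q^\gamma\rfloor$ on binary values of $z$ with $\tilde{\mathbb E}\Psi\ge\operatorname{cr}(c)-\varepsilon/4$.*

*Proof* Apply Lemma 2, with $n$ large, to a maximizer of $c$ over $R_\infty$. This gives a wiring $\sigma^0$ of width $q_0$, with functions $F^0$, and a binary vector $z^0$ such that $\langle c,\bar F^0(z^0)\rangle\ge\operatorname{cr}(c)-\varepsilon/8$. Listing each permutation twice doubles the fan-in without changing $F^0$. We may therefore assume that the fan-in $M$ is a power of two large enough for Lemma 3. Let $\sigma$ be the wiring given by that lemma. Then (i) holds.

The *cone* of a node $(v,j)$ consists of the nodes and edges reached from it by repeatedly passing to arguments. Degrees and depth are bounded independently of $q$. Hence there is a constant $C$ such that each cone has at most $C$ nodes and edges, and each node or edge lies in at most $C$ cones. This gives (ii).

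Let the edge $(v,k,t,j)$ prescribe the following relation between labels $\lambda$ in $[q_0]$:
$$\lambda\big(v_k,\sigma_{vkt}(j)\big)=\sigma^0_{vkt}\big(\lambda(v,j)\big).\tag{5}$$
Apply Lemma 4 to the graph left after the deletions in Lemma 3, with $\mu$ chosen so that $C\rho\le\varepsilon/16$. For $\gamma=\mu/(24\ln(4E))$ and large $q$, the order $s=\lfloor q^\gamma\rfloor$ satisfies the hypothesis of that lemma and exceeds $C$. Setting $z_{i,j}=z^0_{i,\lambda(i,j)}$ gives a consistent family on binary vectors.

If (5) holds on the entire cone of $(v,j)$, induction from the inputs shows that $F_{v,j}(z)=F^0_{v,\lambda(v,j)}(z^0)$. The label $\lambda(v,j)$ is uniform. Thus, if the cone contains no deleted edge, $|\tilde{\mathbb E}F_{v,j}-\bar F^0_v(z^0)|\le C\rho$. At most $4C\sqrt q$ cones contain a deleted edge, so
$$|\tilde{\mathbb E}\bar F_v-\bar F^0_v(z^0)|\le C\rho+4C/\sqrt q\le\varepsilon/8$$
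for large $q$. This proves (iii). □

### 4.3 From local distributions to formulations and branching

For binary $z$, let $\chi_S(z)=\prod_{i\in S}(-1)^{z_i}$. Given a consistent family of order $s$ on at most $m$ binary variables, define
$$D(z)=\sum_{|S|\le s}\tilde{\mathbb E}[\chi_S]\,\chi_S(z).$$
Then $|D|\le(2m)^s$, and $\tilde{\mathbb E}\psi=\mathbb E[\psi D]$ whenever $\psi$ depends on at most $s$ variables. We use this identity to define $\tilde{\mathbb E}\psi$ for all $\psi$. In particular, $|\tilde{\mathbb E}\chi_S|\le1$ for all $S$.

The next lemma is a version of the lifting argument of [11,17], and it uses the partition procedure of [12]. We also use Bonami's inequality [20, Chap. 9]: a polynomial $\varphi$ of degree $k$ in independent uniform signs satisfies $\|\varphi\|_t\le(t-1)^{k/2}\|\varphi\|_2$ for $t\ge2$, where $\|\varphi\|_t=(\mathbb E|\varphi|^t)^{1/t}$.

**Lemma 5** *Let $m$ be sufficiently large, $1\le s\le m$, and $b\ge m^{64}$. Consider a consistent family of order $s$ on $m'\le m$ binary variables, and disjoint finite sets $A_1,\dots,A_{m'}$ of size at least $b$. Let $\Omega=\prod_iA_i$ and $X=\{0,1\}^{\bigcup_iA_i}$. Then, for all $\Omega'\subseteq\Omega$ and $h:X\to[0,1]$,*
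$$\mathbb E_{\iota\in\Omega,\,x\in X}\big[\mathbf 1_{\Omega'}(\iota)\,h(x)\,D(x\circ\iota)\big]\ge-b^{-s/16}.$$

*Proof* Let $\theta=b^{-s/8}$. We remove pieces from $\Omega'$ as long as the remaining set $\Omega''$ has probability greater than $\theta$. Choose a maximal set $U\subseteq[m']$, possibly empty, for which some value $\alpha$ satisfies $\Pr(\iota_U=\alpha\mid\Omega'')\ge b^{-|U|/2}$. Remove the piece $\Omega_1=\{\iota\in\Omega'':\iota_U=\alpha\}$. Since $\theta b^{-|U|/2}<\Pr(\Omega_1)\le b^{-|U|}$, we have $|U|<s/4$. By maximality,
$$\Pr(\iota_S=\alpha'\mid\Omega_1)\le b^{-|S|/2}\quad\text{for all }\alpha'\text{ and all }S\text{ disjoint from }U.\tag{6}$$
The set left at the end contributes at least $-(2m)^s\theta$.

Fix a piece $\Omega_1$. For $\zeta\in\{0,1\}^U$, let $h_\zeta(x)$ equal $h(x)$ if $x\circ\alpha=\zeta$, and $0$ otherwise. Let $\nu_\zeta=\mathbb Eh_\zeta$. The functions with $\nu_\zeta\le\theta$ together contribute at least $-\Pr(\Omega_1)2^s(2m)^s\theta$.

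Suppose that $\nu_\zeta>\theta$. Draw $\iota$ uniformly from $\Omega_1$ and, independently, draw $x$ with density $h_\zeta/\nu_\zeta$. The density of $z=x\circ\iota$ with respect to the uniform distribution has the form
$$2^{|U|}\,\mathbf 1_{\{z_U=\zeta\}}\Big(1+\sum_Sg_S\chi_S(z)\Big),\tag{7}$$
where $S$ ranges over the nonempty sets disjoint from $U$. The coefficients are $g_S=\mathbb E[h_\zeta\varphi_S]/\nu_\zeta$, with $\varphi_S(x)=\mathbb E_{\iota\in\Omega_1}\chi_S(x\circ\iota)$. The contribution of $h_\zeta$ is $\Pr(\Omega_1)\nu_\zeta$ times the value of $\tilde{\mathbb E}$ on (7).

The polynomial $\varphi_S$ has degree $|S|$, and its coefficients are the probabilities in (6). Hence $\|\varphi_S\|_2\le b^{-|S|/4}$. With $t=\log_2(1/\theta)\ge2$, the inequalities of Hölder and Bonami give
$$|g_S|\le\nu_\zeta^{-1/t}\|\varphi_S\|_t\le\big(2\sqrt t\,b^{-1/4}\big)^{|S|}.$$
For large $m$, we have $4m\sqrt t\le b^{1/8}$, since $t\le m\log_2b$ and $m\le b^{1/64}$. It follows that $\sum_{|S|=k}|g_S|\le2^{-k}b^{-k/8}$.

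If $|S|\le s-|U|$, the function $\mathbf 1_{\{z_U=\zeta\}}\chi_S$ depends on at most $s$ variables, so $|\tilde{\mathbb E}[\mathbf 1_{\{z_U=\zeta\}}\chi_S]|\le\tilde{\mathbb E}\mathbf 1_{\{z_U=\zeta\}}$. Since $\sum_S|g_S|\le1$, these terms and the constant term of (7) have a nonnegative total. Every other $S$ has $|S|>3s/4$ and satisfies $|\tilde{\mathbb E}[\mathbf 1_{\{z_U=\zeta\}}\chi_S]|\le1$, because the indicator is an average of signed characters. Thus the value of $\tilde{\mathbb E}$ on (7) is at least $-2^sb^{-3s/32}$.

We sum over $\zeta$ and over the pieces, using $\sum_\zeta\nu_\zeta\le1$. The total is at least $-3(4m)^sb^{-3s/32}$. The result follows because $3(4m)^s\le m^{2s}\le b^{s/32}$ for $m\ge12$. □

To complete the proof, we first remove the boxes that restrict many variables by fixing some variables at random, as in resolution lower bounds [2]. We then decompose the slack of the inequality as in [26]; see [7] for semidefinite blocks of fixed order.

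*Proof of Theorem 2(b)* Take $M$, $C$, and $\gamma$ from Proposition 2. For a given $q$, let $m=|I|q$ and $b=m^{64(r+1)}$. Choose the largest $q$ with $2qb\le N$, so that $q$ is of order $N^{1/(64r+65)}$. Let $\Psi$ and $s$ be as in Proposition 2, and set $\kappa=\gamma/(3(64r+65))$. Then $N^{2\kappa}=o(s)$.

For each variable $(i,j)$ of the wiring, reserve a *block* of $2b$ copies of $i$, with distinct blocks disjoint. We consider the placements $\iota$ that choose one copy from each block. By (3) and Proposition 2(i), each of them satisfies $\operatorname{opt}(c^{p(\iota)})\le\operatorname{opt}(c)+\varepsilon$. Assume, for a contradiction, that a scheme of size $T\le\exp(N^\kappa)$ proves
$$\langle c^{p(\iota)},y\rangle\le\beta:=\operatorname{cr}(c)-\varepsilon\tag{8}$$
for every such $\iota$, using a partition $\mathcal B(\iota)$.

*Step 1: fixing variables.* Let $\eta=\varepsilon/(16C|I|)$ and $k_0=\lceil(2/\eta)\ln(100T)\rceil$. Independently for each variable of the replication, fix it to $0$ with probability $\eta/2$, fix it to $1$ with probability $\eta/2$, and otherwise leave it free. This defines a random face of the unit box. Choose $\iota$ uniformly and independently of the face.

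A box *restricts* a variable if the corresponding interval is not $[0,1]$. Such an interval misses $0$ or $1$. Call $\iota$ *good* if each box of $\mathcal B(\iota)$ that meets the face restricts at most $k_0$ variables. Then $\iota$ fails to be good with probability at most $T(1-\eta/2)^{k_0}\le1/100$.

Let $J$ be the set of blocks in which $\iota$ chooses a fixed variable. We claim that the face, $J$, and $\iota_J$ can be selected so that:

- $|J|\le4\eta m$;
- each block has at least $b$ free variables;
- conditionally on the selection, $\iota$ is good with probability at least $1/2$.

By Markov's inequality, the first and third conditions fail with probabilities at most $1/4$ and $1/50$. By Chebyshev's inequality, the second fails with probability $O(m/b)$. This proves the claim.

Fix such a selection. The rest of $\iota$ is uniform on the product $\Omega$ of the free parts of the blocks outside $J$. Let $\Omega^*\subseteq\Omega$ be the set of good placements. Let $X$ be the set of binary assignments to these free parts. We regard $X$ as a subset of the face by setting all other free variables to zero.

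Let $\psi$ be the function $\beta-\Psi$ with the variables in $J$ set to their fixed values. For $x\in X$, the slack of (8) at $f^W(x)$ is $\psi(x\circ\iota)$, and it is at most $1$ because $\|c\|_1\le1$. Fixing the variables in $J$ affects at most $C|J|$ terms of $\Psi$, each by at most $1/q$. Therefore
$$\tilde{\mathbb E}\psi\le-\varepsilon+\varepsilon/4+4\eta C|I|=-\varepsilon/2.\tag{9}$$

*Step 2: decomposing the slack.* Consider an admissible box $B$ that meets $X$, with formulation $K_B$. For each $x\in X\cap B$, fix a vector $y'(x)$ that certifies $f^W(x)\in K_B$, and let $\pi_l(x)=\alpha_l(f^W(x),y'(x))\in C_l$. Let $\mathcal H_{B,l}$ be the set of functions $X\to[0,1]$ that vanish outside $B$ and are affine functions of $\pi_l(x)$ on $B$. These sets do not depend on $\iota\in\Omega$.

Suppose that $B\in\mathcal B(\iota)$. Replace each $C_l$ by the polytope $\operatorname{conv}(\pi_l(X\cap B))\subseteq C_l$. This gives a nonempty polyhedron in $(y,y')$ on which (8) holds. By LP duality, the slack of (8) is a sum over $l$ of affine functions of $\alpha_l(y,y')$, each nonnegative on its polytope. Evaluating at the points $(f^W(x),y'(x))$, we obtain
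$$\mathbf 1_B(x)\,\psi(x\circ\iota)=\sum_{l\in[T]}h_l(x),\qquad h_l\in\mathcal H_{B,l}.\tag{10}$$
The bound $h_l\le1$ holds because the terms are nonnegative and their sum is at most $1$.

Let $\xi=\varepsilon/(4T(2m)^s)$. The set $\mathcal H_{B,l}$ lies in the unit ball, for the maximum norm, of a space of dimension at most $r+1$. By the usual volume argument, it has a subset of size at most $(3/\xi)^{r+1}$ that approximates each of its members within $\xi$. Fix such a subset, and replace each $h_l$ in (10) by an approximation from it.

*Step 3: counting.* Let $\mathcal T$ be the set of triples $(B,l,h)$ in which $B$ meets $X$ and restricts at most $k_0$ variables, and $h$ belongs to the chosen subset of $\mathcal H_{B,l}$. Let $\Omega_{B,l,h}$ be the set of good placements that use this triple. Each $x$ lies in exactly one box of $\mathcal B(\iota)$, so
$$\Big|\,\mathbf 1_{\Omega^*}(\iota)\,\psi(x\circ\iota)-\sum_{(B,l,h)\in\mathcal T}\mathbf 1_{\Omega_{B,l,h}}(\iota)\,h(x)\Big|\le T\xi\,\mathbf 1_{\Omega^*}(\iota).$$
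Multiply the expression inside the absolute value by $D(x\circ\iota)$ and take expectations. For each $\iota$, the vector $x\circ\iota$ is uniform. Lemma 5, (9), and $|D|\le(2m)^s$ therefore give
$$-|\mathcal T|\,b^{-s/16}\le\Pr(\Omega^*)\big(\tilde{\mathbb E}\psi+\varepsilon/4\big)\le-\varepsilon/8 .$$
Hence $\ln|\mathcal T|\ge4(r+1)s\ln m-O(1)$.

On the other hand, each variable has at most $4T^2$ admissible intervals, so
$$|\mathcal T|\le\big(1+4T^2|I|N\big)^{k_0}\;T\,(3/\xi)^{r+1}.$$
Since $\ln T$ and $k_0$ are $O(N^\kappa)$, this gives $\ln|\mathcal T|\le2(r+1)s\ln m+O(N^{2\kappa})$. As $N^{2\kappa}=o(s)$, the two estimates are incompatible for large $N$. □

## 5 Extensions: classes of programs and constraint satisfaction

### 5.1 The worst-case gap over a class of programs

Fix a finite library $\Gamma$ of continuous outer-functions and an integer $\Delta$. Consider expression graphs in which each gate is either a midpoint $(g_1+g_2)/2$ or a member of $\Gamma$, and each directed path contains at most $\Delta$ gates that are not midpoints. If $M$ is a power of two, writing each average as a tree of midpoints turns a replication of such a graph into another such graph.

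Let $\mathcal C$ be a nonempty class of pairs $(\mathcal F,c)$, with $\mathcal F$ of this kind and $\|c\|_1\le1$. We say that $\mathcal C$ is *closed under replication* if, together with $(\mathcal F,c)$, it contains $(\mathcal F[N,M],c^p)$ for all $N$, all powers of two $M$, and all balanced $p$. The class of all such pairs is an example.

**Corollary 1** *Let $\mathcal C$ be closed under replication, and let $G=\sup_{\mathcal C}\big(\operatorname{cr}(c)-\operatorname{opt}(c)\big)$. Let $\varepsilon\in(0,1)$ and $r\ge1$.*

(a) *There are LPs $L_n$, of size polynomial in $|V|$ and independent of $c$, that give a bound of at most $\operatorname{opt}(c)+G+\varepsilon$ on every member of $\mathcal C$.*

(b) *There is a $\kappa>0$ such that, however schemes of arity $r$ and size at most $\exp(|V|^\kappa)$ are assigned to the graphs, they fail to prove the bound $\operatorname{opt}(c)+G-\varepsilon$ on arbitrarily large members of $\mathcal C$.*

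*Proof* For (a), take $n=n_0|V|$, and let $\omega$ be the maximum of the moduli of continuity of the members of $\Gamma$. In (4), a midpoint increases the error by at most $2/n$. Hence $\delta(n)\le e_\Delta$, where $e_0=2/n_0$ and $e_{t+1}=\omega(e_t)+\omega(1/n_0)+3/n_0$. Choose $n_0$ so that $e_\Delta\le\varepsilon$, and apply Theorem 1.

For (b), choose $(\mathcal F,c)\in\mathcal C$ with gap at least $G-\varepsilon/3$, and apply Theorem 2(b) with $\varepsilon/3$. The resulting weighting satisfies $\operatorname{opt}(c^p)+G-\varepsilon\le\operatorname{cr}(c)-\varepsilon/3$. The added midpoints can be treated as additional variables of the formulations, and the number of nodes is polynomial in $N$. □

### 5.2 Boolean constraint satisfaction

Fix a predicate $\varphi:\{0,1\}^d\to\{0,1\}$. An *instance* is a probability distribution on $d$-tuples $S$ of distinct variables, and its *value* is $\max_x\mathbb E_S\,\varphi(x_S)$ over binary $x$. The *basic LP* chooses a distribution on $\{0,1\}^d$ for each tuple, subject to each variable having the same marginal in all tuples.

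**Corollary 2** *Suppose that some instance has value $\beta_0$ and basic LP value $\beta_1$. For all $\varepsilon\in(0,1)$ and $r\ge1$, there is a $\kappa>0$ such that the following holds for all large $N$. If a formulation $K$ of arity $r$ and size at most $\exp(N^\kappa)$ contains $(\varphi(x_S))_S$ for all $x\in\{0,1\}^N$, then some instance of value at most $\beta_0+\varepsilon$ has value greater than $\beta_1-\varepsilon$ over $K$.*

*Proof* Let $\mathcal F$ have one gate for each tuple of the given instance, with the multilinear extension of $\varphi$ as its outer-function. Let $c$ assign to each gate the probability of its tuple, and zero to the inputs. By multilinearity, $\operatorname{opt}(c)=\beta_0$. A solution of the basic LP, with random vectors $Y_v$ and marginals $x_i$, gives the solution $u_i=x_i\tau(1)$, $u_v=\mathbb E\,\tau(\varphi(Y_v))$ of (1). Hence $\operatorname{cr}(c)\ge\beta_1$.

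In $\mathcal F[\lfloor N/|I|\rfloor,M]$, each copy of a gate is the average of the multilinear extension over $M^d$ tuples of distinct variables. Thus each $c^p$ defines an instance of value $\operatorname{opt}(c^p)$. By multilinearity and convexity, adding to $K$ the polynomially many equations that define these averages yields a relaxation of the replication. Use it on every box, and apply Theorem 2(b). □

## 6 Conclusions

We showed that the recursive composite relaxation describes, in the limit, exactly the inequalities that survive replication. Its bound can be approached on all replications by LPs of linear size. Improving it by a fixed amount, even on the replicated programs with nearly unchanged optimal value, requires size $\exp(N^\kappa)$ for every scheme of bounded arity. Within this model, the estimators of [13] carry all the information about inner-functions that is useful in the worst case.

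The result does not exclude better relaxations of particular programs, and its constants are not of practical size. For Max-Cut, the exponent $\kappa$ must tend to zero with $\varepsilon$ [16]. Three resources lie outside our model: semidefinite blocks of growing order, which do help for Max-Cut [10]; cuts chosen with knowledge of the objective; and branching on introduced variables. We leave the corresponding thresholds open.

## A Appendix

### A.1 Proof of Lemma 2

*Proof* Fix a solution of the system that defines $y\in L_n$. For a gate $v$, let $S_v=(Y_v,Z_v)$ be the random vector in (2). For an input $i$, let $S_i=Z_i$ be binary with mean $y_i$. Denote the law of $S_v$ by $\mu_v$.

For each gate $v$ and each $k$, we have
$$\mathbb E\,Y_{v,k}=\mathbb E\,Z_{v_k}=y_{v_k},\qquad \mathbb E\,\tau(Z_{v_k})\le\mathbb E\,\tau(Y_{v,k}).$$
If $v_k$ is a gate, this is (2). If it is an input, the inequality follows from $a\xi\le\min\{\xi,a\}$ for $a,\xi\in[0,1]$. On $A$, every convex function is an affine function plus a nonnegative combination of the functions $-\min\{\cdot,a_j\}$. So $\mathbb E\,g(Y_{v,k})\le\mathbb E\,g(Z_{v_k})$ for every convex $g$.

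By Strassen's theorem [22], this condition implies that there is a coupling with $\mathbb E[Z_{v_k}\mid Y_{v,k}]=Y_{v,k}$. Draw $S_v$, then $Z_{v_k}$ given $Y_{v,k}$, and then $S_{v_k}$ given $Z_{v_k}$. We obtain a coupling $\pi$ of $\mu_v$ and $\mu_{v_k}$, depending on $(v,k)$, with $\mathbb E_\pi[Z_{v_k}\mid S_v]=Y_{v,k}$.

For large $q$, choose laws $\mu^q_v\to\mu_v$ with the same supports and with probabilities that are multiples of $1/q$. Choose positive numbers $\vartheta_q\to0$ such that $\nu_v=\mu^q_v-(1-\vartheta_q)\mu_v\ge0$ for all $v$. Then
$$\pi^q=(1-\vartheta_q)\pi+\vartheta_q^{-1}\,\nu_v\otimes\nu_{v_k}$$
couples $\mu^q_v$ with $\mu^q_{v_k}$ and converges to $\pi$. List values $S_v^1,\dots,S_v^q$ with empirical law $\mu^q_v$. The $q\times q$ matrix
$$Q_{jl}=\frac{\pi^q(S_v^j,S_{v_k}^l)}{q\,\mu_v^q(S_v^j)\,\mu_{v_k}^q(S_{v_k}^l)}$$
is doubly stochastic, and $\sum_lQ_{jl}Z_{v_k}^l=\mathbb E_{\pi^q}[Z_{v_k}\mid S_v=S_v^j]$. As $q\to\infty$, the difference between this number and $Y^j_{v,k}$ tends to zero, uniformly in $j$.

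A doubly stochastic matrix is a convex combination of permutation matrices [3]. Fix $\eta'>0$, take $q$ large, and approximate the weights of these combinations by multiples of $1/M$, for a common power of two $M$. This gives a wiring with
$$\Big|\frac1M\sum_tZ_{v_k}^{\sigma_{vkt}(j)}-Y_{v,k}^j\Big|\le\eta',\qquad\Big|\frac1q\sum_jZ_v^j-y_v\Big|\le\eta' .$$
Set $z_{i,j}=Z_i^j$ and $e_v=\max_j|F_{v,j}(z)-Z_v^j|$. Then $e_i=0$ for inputs, and for gates
$$e_v\le\omega_v\big(\max_ke_{v_k}+\eta'\big)+\omega_v(1/n)+1/n .$$
Comparing with (4) and using the continuity of each $\omega_v$, we find that $\max_ve_v+\eta'\le\delta(n)+\eta$ when $\eta'$ is small enough. □

### A.2 Proof of Lemma 3

*Proof* Choose the permutations independently and uniformly at random.

For fixed $(v,k)$ and $\xi\in[0,1]^q$ with mean $\bar\xi$, let
$$\Xi(\xi)=\frac1q\sum_j\Big|\frac1M\sum_t\xi_{\sigma_{vkt}(j)}-\bar\xi\Big| .$$
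Each inner average has variance at most $1/(4M)$, so $\mathbb E\,\Xi(\xi)\le1/(2\sqrt M)$. Reveal the $qM$ values $\sigma_{vkt}(j)$ one at a time. The continuations after two different outcomes of one step can be coupled so that they differ by a transposition. The resulting martingale therefore has increments of absolute value at most $2/(qM)$. By Azuma's inequality [1], $\Xi(\xi)$ exceeds its mean by more than $3/\sqrt M$ with probability at most $e^{-9q/8}$.

Take a union bound over all $(v,k)$ and all $\xi\in\{0,1\}^q$. Since $\Xi$ is convex, with probability tending to one we have $\Xi(\xi)\le4/\sqrt M$ for all $(v,k)$ and all $\xi\in[0,1]^q$.

Assume that this event occurs, fix $z$, and let $e_v=|\bar F_v(z)-f_v(\bar z)|$. For inputs, $e_v=0$. For a gate $v$, the distance between the argument vector of $F_{v,j}$ and $(f_{v_k}(\bar z))_k$, averaged over $j$, is at most
$$t_v=d_v\big(4/\sqrt M+\max_ke_{v_k}\big).$$
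Markov's inequality gives $e_v\le\omega_v(\sqrt{t_v})+\sqrt{t_v}$. By induction over the graph, $\max_ve_v\le\varepsilon$ once $M$ exceeds a number that depends only on $\mathcal F$ and $\varepsilon$. This proves (i).

For (ii), note that a cycle of length $l$ is specified by a sequence of $l$ permutations with directions, for which there are at most $(2E)^l$ choices, and by $l$ indices in $[q]$. If $l\le q/2$, its $l$ distinct edges are all present with probability at most $(q/2)^{-l}$. The expected number of cycles of length at most $2\ell$ is thus at most
$$\sum_{l\le2\ell}(4E)^l\le2(4E)^{2\ell}\le2\sqrt q .$$
With probability at least $1/2$, there are at most $4\sqrt q$ such cycles, and we delete one edge from each. For large $q$, some wiring satisfies both (i) and (ii). □

## References

1. Azuma, K.: Weighted sums of certain dependent random variables. Tôhoku Math. J. **19**(3), 357–367 (1967)
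2. Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: Proceedings of FOCS, pp. 274–282 (1996)
3. Birkhoff, G.: Tres observaciones sobre el álgebra lineal. Univ. Nac. Tucumán Rev. Ser. A **5**, 147–151 (1946)
4. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
5. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**(4), Article 34 (2016)
6. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proceedings of STOC, pp. 283–292 (2009)
7. Fawzi, H., Parrilo, P.A.: Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571 (2013)
8. Fei, Y., Minzer, D., Wang, S.: A dichotomy theorem for multi-pass streaming CSPs. Preprint (2025)
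9. Ghosh, M., Tulsiani, M.: From weak to strong linear programming gaps for all constraint satisfaction problems. Theory Comput. **14**(10), 1–33 (2018)
10. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**(6), 1115–1145 (1995)
11. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45**(5), 1835–1869 (2016)
12. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: Proceedings of FOCS, pp. 132–143 (2017)
13. He, T., Tawarmalani, M.: A new framework to relax composite functions in nonlinear programs. Math. Program. **190**, 427–466 (2021)
14. He, T., Tawarmalani, M.: Tractable relaxations of composite functions. Math. Oper. Res. **47**(2), 1110–1140 (2022)
15. He, T., Tawarmalani, M.: MIP relaxations in factorable programming. SIAM J. Optim. **34**(3) (2024)
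16. Hopkins, S.B., Schramm, T., Trevisan, L.: Subexponential LPs approximate Max-Cut. In: Proceedings of FOCS (2020)
17. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proceedings of STOC, pp. 590–603 (2017)
18. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. Math. Program. **136**, 325–351 (2012)
19. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
20. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, Cambridge (2014)
21. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**(3), 411–430 (1990)
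22. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Stat. **36**(2), 423–439 (1965)
23. Tawarmalani, M., Sahinidis, N.V.: A polyhedral branch-and-cut approach to global optimization. Math. Program. **103**, 225–249 (2005)
24. Vontobel, P.O.: Counting in graph covers: a combinatorial characterization of the Bethe entropy function. IEEE Trans. Inf. Theory **59**(9), 6018–6048 (2013)
25. Wu, Z., He, T., Tawarmalani, M.: Disjunctive submodular functions: envelopes and applications to inventory and 0-1 quadratic optimization. arXiv:2609.30712 (2026)
26. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**(3), 441–466 (1991)
27. Zha, Y., Villanueva, M.E., Houska, B., Chachuat, B.: Relaxation via separable estimators: arithmetic and implementation. arXiv:2605.10854 (2026)
28. Zhu, H., He, T., Tawarmalani, M.: Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458 (2026)
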